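\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=23mm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[boxed,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{subprop}{\begin{enumerate}[label=(\roman*),noitemsep]}{\end{enumerate}}

\newcommand{\mcI}{\ensuremath{\mathcal{I}}}
\newcommand{\Bool}{\mathbf{B}(\mathcal{I})}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\pre}{pre}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Characterization and Stable Prediction of the Interventions\\ Determined by a Family of Experiments}
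\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal models on directed acyclic graphs (DAGs) are fitted to intervention experiments in order to predict experiments that have not been carried out. Guarantees for such predictions usually require a known graph, a faithful distribution or linear mechanisms. In this paper, we determine what can be predicted with none of these assumptions. For arbitrary positive densities and stochastic interventions, we prove that two causal models which agree on two intervention targets also agree on their union and on their intersection, whatever their graphs are. For a conservative family of targets, the experiments that are determined in every model are exactly the \emph{Boolean combinations} of the performed ones. This follows from a characterization of interventional equivalence for individual causal models, which also yields the additional targets that are identifiable at a given distribution. For Gaussian models, these targets can be recognized in polynomial time, and they are the only ones that admit shrinking confidence regions, even if faithfulness is assumed. When observational data are available, prediction is stable: an error in the log densities of $p$ variables is amplified by at most $8p^2$, and the order $p^2$ is sharp. We derive a greedy algorithm with polynomial error amplification, and finite sample bounds for discrete and Gaussian models.
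\end{abstract}

\section{Introduction}
\label{sec:introduction}

A causal model on a directed acyclic graph (DAG) assigns a distribution to every intervention experiment. With $p$ variables there are $2^p$ possible intervention targets, of which only a few can be tried. The model is fitted to those few and then used to predict the others.

\citet{Hauser2012} described what a given family of experiments reveals about the \emph{graph}. They call two DAGs interventionally Markov equivalent if the DAGs can generate the same set of interventional distributions. An experimenter, however, sees only one element of this set, and one element is typically generated by many DAGs that are not Markov equivalent. The faithfulness assumption discards these competitors, but faithful models come arbitrarily close to all of them. This leaves a basic question open. If a causal model reproduces the performed experiments, but its graph may be wrong, which of its predictions have to be right?

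This paper makes three contributions. The first is the answer for an arbitrary family of targets. If the family is conservative (no variable is intervened on in every experiment), the predictions that are always right are those for the targets built from the performed ones by unions, intersections and complements. Observational data and four overlapping experiments can thus determine $2^{16}$ interventional distributions while leaving much of the graph undetermined. The second contribution is a description of all causal models that fit given interventional distributions, and of the targets on which they all agree. The third is a quantitative theory. Approximate agreement on the performed experiments implies approximate agreement on their Boolean combinations, with a worst-case loss of order exactly $p^2$, and an approximately fitting model can be found greedily.

Section \ref{sec:model} contains the equivalence criterion and the closure result. In Section \ref{sec:classes}, we describe equivalence classes as a whole. Stability and the greedy algorithm are the subject of Section \ref{sec:greedy}, and Section \ref{sec:samples} draws the consequences for finite samples. Appendix \ref{sec:kernels} collects facts on orderings and kernels; the results of the main text are proven in Appendix \ref{sec:proofs}.

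\subsection{Related Work}
\label{sec:related}

The equivalence theory of \citet{Hauser2012} was extended to mechanism changes by \citet{Yang2018}. Under faithfulness, the interventional Markov equivalence class can be estimated consistently \citep{Hauser2015,Wang2017}. Consistency of this kind is in general not uniform \citep{Robins2003}, and the strong faithfulness conditions that restore uniformity are restrictive \citep{Uhler2013}. \citet{Mazaheri2026} replace faithfulness by a weaker condition and identify the graph from $O(p^2)$ suitably chosen interventions. We impose no condition of this type and take the family of experiments as given.

The closest earlier result is due to \citet{Hyttinen2012}. For \emph{linear} models, which may have cycles and hidden variables, they show without faithfulness that the linear effects measured in two experiments determine those in the union and in the intersection experiment. Their argument solves linear equations between path coefficients. Our Corollary \ref{cor:closure} is a nonparametric counterpart for entire distributions, in acyclic models without hidden variables. For nonlinear models with hidden variables, even extensive experimentation can leave the structure undetermined \citep{Eberhardt2013}.

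Nonparametric results on unperformed experiments have relied on structural knowledge. \citet{Lee2019} decide identifiability from arbitrary experiments when the graph is given, and \citet{Bravo2023} start from a given factor graph. \citet{Acharya2018} prove that closeness on a covering set of experiments implies closeness on all experiments, for two networks on a \emph{common} DAG. The difficulty in our setting is that the two models need not share a topological ordering.

Several of our tools are known. The kernels $Q[A]$ are those of \citet{Tian2002}, and appear as causally conditioned distributions in information theory \citep{Kramer1998}. Exchanging consecutive vertices is the arc reversal of \citet{Shachter1986}; its link with conditional independence is studied by \citet{Morton2009}. Transforming one DAG into another by treating one sink at a time follows \citet{Chickering2002}. In the Gaussian case we use the parallel sum of \citet{Anderson1969}, and the decomposition of precision matrices into rank-one terms, as do \citet{Squires2023}.

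\section{Model}
\label{sec:model}

We work in the setting of \citet{Hauser2012}. The variables $X_v$, $v \in [p] := \{1,\dots,p\}$, have a strictly positive joint density with respect to a product $\mu$ of $\sigma$-finite measures $\mu_v$, and the range of each $X_v$ contains two disjoint sets of positive measure. After passing to equivalent measures, we may and do assume that every $\mu_v$ is a \emph{probability} measure. Identities between functions hold almost everywhere. We write $\bar A := [p] \setminus A$, and $\pre_\sigma(v)$ for the set of vertices preceding $v$ in an ordering $\sigma$ of $[p]$.

\subsection{Causal Models and Interventions: A Short Review}

A \textbf{causal model} consists of a DAG $D$ and a positive \textbf{observational density} $f = \prod_v f_v$, where $f_v := f(x_v \mid x_{\pa_D(v)})$ is the \textbf{mechanism} of $v$. If $\sigma$ is a topological ordering of $D$, then $f_v = f(x_v \mid x_{\pre_\sigma(v)})$. Conversely, any positive density and any ordering define a causal model on a complete DAG in this way. Only the mechanisms matter for interventions, so we denote a causal model by $M = (f,\sigma)$.

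The \textbf{kernel} of a set $A \subset [p]$ is $Q_M[A] := \prod_{v \in A} f_v$. A stochastic intervention at the \textbf{target} $I \subset [p]$ sets the variables $X_I$ to independent random values with a positive product density $\tilde f_I$, the \textbf{level density}. The result is the \textbf{interventional density}
\begin{equation}
  f^{(I)} = Q_M[\bar I] \cdot \tilde f_I . \label{eqn:truncated}
\end{equation}
In particular $f^{(\emptyset)} = f$. Level densities belong to the experiment and are the same for all models being compared. A nonempty family of targets \mcI{} is \textbf{conservative} if $\bigcap_{I \in \mcI} I = \emptyset$.

\subsection{Interventional Equivalence of Causal Models: New Concepts and Results}

\begin{definition}[Equivalence of causal models]
Two causal models $M_1$ and $M_2$ \textbf{agree on} a target $K$ if $f_1^{(K)} = f_2^{(K)}$, that is, if $Q_{M_1}[\bar K] = Q_{M_2}[\bar K]$. They are \textbf{\mcI-equivalent} (notation: $M_1 \simeq_\mcI M_2$) if they agree on every $I \in \mcI$.
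\end{definition}

This relation says that no amount of data from the experiments in \mcI{} can tell the two models apart. It does not depend on the level densities.

\begin{definition}[Cells]
A set \textbf{separates} two vertices if it contains exactly one of them. The \textbf{cells} of \mcI{} are the maximal sets of vertices no two of which are separated by a target in \mcI. The set of all unions of cells, which is the Boolean algebra generated by \mcI, is denoted by $\Bool$.
\end{definition}

\begin{definition}[Inversions and neutral exchanges]
An \textbf{inversion} of two orderings $\sigma,\tau$ is a pair $(a,b)$ with $b \in \pre_\sigma(a)$ and $a \in \pre_\tau(b)$. Its \textbf{common past} is $C(a,b) := \pre_\sigma(a) \cap \pre_\tau(b)$.

Let $a$ and $b$ be consecutive in an ordering, preceded by the set $C$. The exchange of $a$ and $b$ is \textbf{neutral} for $f$ and \mcI{} if $a$ and $b$ lie in the same cell, or if $X_a \indep X_b \mid X_C$ under $f$.
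\end{definition}

The main result of this section is the following criterion. It involves no assumption on the two densities other than positivity.

\begin{theorem}
\label{thm:equivalence}
Let $M_1 = (f_1,\sigma)$ and $M_2 = (f_2,\tau)$ be causal models, and let \mcI{} be conservative. The following statements are equivalent:
\begin{subprop}
  \item $M_1 \simeq_\mcI M_2$;
  \item $f_1 = f_2$, and $X_a \indep X_b \mid X_{C(a,b)}$ under this density for every inversion $(a,b)$ that is separated by a target in \mcI;
  \item $f_1 = f_2$, and $\tau$ can be transformed into $\sigma$ by neutral exchanges;
  \item $Q_{M_1}[\Gamma] = Q_{M_2}[\Gamma]$ for every cell $\Gamma$.
\end{subprop}
\end{theorem}

We say that \mcI{} \textbf{determines} a target $K$ if any two \mcI-equivalent causal models agree on $K$. Theorem \ref{thm:equivalence} identifies these targets for all families, conservative or not.

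\begin{corollary}[Boolean closure]
\label{cor:closure}
A nonempty family \mcI{} determines $K$ if and only if $K \in \Bool$ and $K \supset \bigcap_{I \in \mcI} I$. In particular, two causal models that agree on $I$ and on $J$ agree on $I \cup J$ and on $I \cap J$.
\end{corollary}

\subsection{Discussion}

For disjoint targets, Equation (\ref{eqn:truncated}) shows directly that $f^{(I \cup J)}$ equals $f^{(I)} f^{(J)}/f$ up to level densities. Identities of this kind only reach targets whose indicator vector is a linear combination of the all-ones vector and the indicators of the performed targets. When $\{I,J\}$ has four cells, neither $I \cap J$ nor $I \cup J$ is of this form. Corollary \ref{cor:closure} rests on the acyclicity of both models instead.

The result cannot be reduced to a comparison of graphs. Let $X_1, X_2$ be independent fair bits, and let $X_3$ be their sum modulo $2$, flipped with probability $0.1$. The joint density is symmetric in the three variables. For $\mcI = \{\emptyset,\{1\}\}$, the model on $1 \to 3 \leftarrow 2$ is therefore \mcI-equivalent to one on $1 \to 2 \leftarrow 3$. The two DAGs have different skeletons and even disagree on the child of the intervened vertex.

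If all cells are singletons, every mechanism is determined. This can be arranged with $\lfloor \log_2 p \rfloor + 1$ experiments, the number that \citet{Eberhardt2005} obtained under faithfulness. Our interest lies in the general case, where the cells are large.

Some hidden confounding is harmless. Consider a discrete semi-Markovian model with positive observed distribution $f$ and topological ordering $\sigma$. \citet{Tian2002} show that if $A$ is a union of confounded components, the distribution of $X_A$ under an intervention at $\bar A$ is $\prod_{v \in A} f(x_v \mid x_{\pre_\sigma(v)})$. If every confounded component lies within a cell, the causal model $(f,\sigma)$ hence reproduces the true distribution for all targets in $\Bool$. For conservative \mcI, so does every DAG model that fits the performed experiments.

\section{Equivalence Classes}
\label{sec:classes}

Corollary \ref{cor:closure} concerns all models at once. For a particular model, more targets may be identifiable. In this section, we fix a conservative family \mcI{} and a causal model $M$ with observational density $f$, and describe the equivalence class of $M$ in terms of the observable densities $f^{(I)}$, $I \in \mcI$.

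\subsection{Definitions and Motivation}

By Theorem \ref{thm:equivalence}, all models in the class of $M$ have the observational density $f$, even if $\emptyset \notin \mcI$. The class is therefore specified by a set of orderings.

\begin{definition}
An ordering $\tau$ \textbf{fits} if $(f,\tau) \simeq_\mcI M$. A set of vertices is \textbf{\mcI-ancestral} if it is an initial segment of a fitting ordering. A target $K$ is \textbf{identifiable at $M$} if all models that are \mcI-equivalent to $M$ agree on $K$.
\end{definition}

The next definition lists the observable properties of a vertex that comes last in an \mcI-ancestral set.

\begin{definition}[Removable vertex]
\label{def:removable}
A vertex $v \in R$ is \textbf{removable} from $R \subset [p]$ if
\begin{enumerate}[label=(\alph*),noitemsep]
  \item $X_v \indep X_{R \setminus \{v\}}$ under $f^{(I)}$ for all $I \in \mcI$ with $v \in I$, and
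  \item $f^{(I)}(x_v \mid x_{R \setminus \{v\}})$ is the same for all $I \in \mcI$ with $v \notin I$.
\end{enumerate}
\end{definition}

\subsection{Characterization of Fitting Orderings and Identifiable Targets}

\begin{proposition}
\label{prop:ancestral}
\leavevmode
\begin{subprop}
  \item An ordering $\tau$ fits if and only if every $v$ is removable from $\pre_\tau(v) \cup \{v\}$.
  \item The intersection of two \mcI-ancestral sets is \mcI-ancestral.
  \item Let $R$ be \mcI-ancestral and $v \in R$. Then $R \setminus \{v\}$ is \mcI-ancestral if and only if $v$ is removable from $R$.
\end{subprop}
\end{proposition}

Start with $R = [p]$ and repeatedly delete \emph{any} removable vertex. By (iii) this procedure never gets stuck, and by (i) its possible outputs, read backwards, are exactly the fitting orderings. Conversely, if the procedure succeeds on an arbitrary tuple of positive densities, the chain rule provides a causal model and level densities generating that tuple. Thus $p(p+1)/2$ checks of removability decide whether a tuple comes from any causal DAG at all.

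\begin{definition}[Ambiguity graph]
The \textbf{ambiguity graph} of $M$ is the undirected graph on $[p]$ in which $a$ and $b$ are adjacent if there are two fitting orderings of the form $(C,a,b,\dots)$ and $(C,b,a,\dots)$, differing only in this exchange, such that $X_a$ and $X_b$ are dependent given $X_C$ under $f$.
\end{definition}

\begin{theorem}
\label{thm:identifiable}
Every edge of the ambiguity graph lies within a cell. A target is identifiable at $M$ if and only if it is a union of connected components of the ambiguity graph.
\end{theorem}

The identifiable targets hence form a Boolean algebra at every causal model.

\subsection{Gaussian Causal Models}
\label{sec:gaussian}

The ambiguity graph is defined through all fitting orderings. For Gaussian models, its components can be computed without any search. Let $X = BX + e$, where $B$ is the weight matrix of a DAG and $e \sim \mathcal{N}(0,\Omega)$ with $\Omega$ diagonal. We take standard normal intervention levels. Let $\Sigma$ be the covariance matrix of $X$, let $P_A$ be the diagonal matrix whose diagonal is the indicator of $A$, and set
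\[
  W := \Omega^{-1/2}(\Id - B), \qquad \Theta[A] := W^\T P_A W .
\]
The density $f^{(I)}$ is centered Gaussian with precision matrix $\Theta^{(I)} = \Theta[\bar I] + P_I$, so the matrices $\Theta[\bar I]$, $I \in \mcI$, are observable.

\begin{theorem}
\label{thm:gaussian}
Let $M$ be Gaussian. Let $H$ be the digraph that has an arrow $a \to b$, for $a \ne b$, whenever $(\Sigma\,\Theta[\bar I])_{ba} \neq 0$ for some $I \in \mcI$.
\begin{subprop}
  \item $\Theta[A \cap A'] = 2\,\Theta[A]\,(\Theta[A] + \Theta[A'])^{+}\,\Theta[A']$ for all $A, A' \subset [p]$, where ${}^+$ denotes the Moore--Penrose inverse.
  \item $H$ is a DAG, and the fitting orderings are exactly its topological orderings.
  \item Let $Z_v$ be the residual of the regression, under $f$, of $X_v$ on its proper ancestors in $H$. A target $K$ is identifiable at $M$ if and only if $Z_a$ and $Z_b$ are uncorrelated for all $a \in K$, $b \notin K$.
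\end{subprop}
\end{theorem}

Together with $\Theta[A \cup A'] = \Theta[A] + \Theta[A'] - \Theta[A \cap A']$, point (i) recovers $\Sigma = \Theta[[p]]^{-1}$ from any conservative family. The graph $H$ and the covariances in (iii) are then obtained with polynomially many arithmetic operations.

\subsection{Example: A Chain}
\label{sec:chain}

Consider the Gaussian chain $1 \to 2 \to \dots \to p$ with nonzero weights, and $\mcI = \{\emptyset,\{v\}\}$ with $1 < v < p-1$. The graph $H$ has arrows from $v-1$ and from $v$ to all larger vertices. Hence $Z_a = X_a$ for $a < v$, $Z_v = e_v$, and $Z_b = X_b - \mathbb{E}[X_b \mid X_v]$ for $b > v$. The identifiable targets are the unions of
\[
  \{1,\dots,v-1\}, \qquad \{v\}, \qquad \{v+1,\dots,p\},
\]
which is more than the two cells guarantee. The essential graph of \citet{Hauser2012} goes further and orients every edge from $v-1$ onward, so that it also predicts the intervention at $\{v+1\}$. Proposition \ref{prop:confidence} will show that this additional prediction cannot be equipped with a shrinking confidence region.

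\section{Stability and Greedy Search}
\label{sec:greedy}

A fitted model reproduces the performed experiments only approximately. The proof of Theorem \ref{thm:equivalence} removes one vertex after the other, and tracking errors through it would lose a factor at each of the $p$ steps. A different argument avoids this. Throughout this section we assume $\emptyset \in \mcI$, and we compare positive functions by
\[
  \rho(g,h) := \operatorname{ess\,sup} |\log g - \log h| .
\]
For densities, $\rho$ bounds both the total variation distance and the Kullback--Leibler divergence.

\subsection{Stability}

\begin{theorem}
\label{thm:stability}
\leavevmode
\begin{subprop}
  \item If two causal models satisfy $\rho(f_1^{(I)}, f_2^{(I)}) \le \varepsilon$ for all $I \in \mcI$, then
  \[
    \rho(f_1^{(K)}, f_2^{(K)}) \le 8p^2 \varepsilon \quad \text{for all } K \in \Bool .
  \]
  \item For every $p$ divisible by $8$, there are a family $\mcI = \{\emptyset, I_1, I_2, I_3\}$ and a target $K \in \Bool$ with the following property. For every small enough $\varepsilon > 0$, two causal models on binary variables satisfy the assumption of (i) and $\rho(f_1^{(K)}, f_2^{(K)}) \ge p^2 \varepsilon / 65$.
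\end{subprop}
\end{theorem}

The bound in (i) does not depend on the number of experiments, the vertex degrees, the ranges of the variables or the strength of any dependence.

\subsection{A Greedy Algorithm}

Suppose that we are given estimates $\hat f^{(I)}$ of the interventional densities, which need not come from a common causal model. For a function $h$, let $E_R h$ be its integral with respect to $\mu$ over the coordinates outside $R$. Algorithm \ref{alg:greedy} forms estimates $\hat Q[A]$ of the kernels of all targets and their complements; if a set arises twice, either estimate may be kept. It then builds an ordering from the back, using the score
\[
  s(v,R) := \max \big\{ \rho\big(E_R \hat Q[A],\, E_{R \setminus \{v\}} \hat Q[A]\big) \;\big|\; A \in \mcI \text{ or } \bar A \in \mcI, \ v \notin A \big\}.
\]
This score measures the influence of $X_v$ on the remaining variables in those kernels in which $v$ is an input.

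\begin{algorithm}[h]
\caption{\textsc{GreedyOrder}. Construction of an approximately fitting causal model.}
\label{alg:greedy}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{positive densities $\hat f^{(I)}$ and level densities $\tilde f_I$ for $I \in \mcI$}
\Output{a causal model}
\ForEach{$I \in \mcI$}{$\hat Q[\bar I] \leftarrow \hat f^{(I)} / \tilde f_I$\; $\hat Q[I] \leftarrow \hat f^{(\emptyset)} / \hat Q[\bar I]$\;}
$R \leftarrow [p]$\;
\For{$i = p, \dots, 1$}{$\tau(i) \leftarrow \argmin_{v \in R} s(v,R)$\; $R \leftarrow R \setminus \{\tau(i)\}$\;}
\Return{$(\hat f^{(\emptyset)}, \tau)$}\;
\end{algorithm}

\begin{theorem}
\label{thm:greedy}
Let $M$ be any causal model, and assume $\rho(\hat f^{(I)}, f^{(I)}) \le \varepsilon$ for all $I \in \mcI$. The interventional densities $g^{(K)}$ of the model returned by Algorithm \ref{alg:greedy} satisfy $\rho(g^{(K)}, f^{(K)}) \le 14 p^3 \varepsilon$ for all $K \in \Bool$.
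\end{theorem}

\subsection{Discussion}

The algorithm has no tuning parameter and evaluates $p(p+1)/2$ scores. Its mistakes do not compound because \emph{every} nonempty set $R$ contains a vertex of score at most $4\varepsilon$, namely its last vertex in the true ordering. The cost of one evaluation depends on how densities are represented, and we make no claim about the running time for general densities.

The distance $\rho$ cannot be replaced by total variation, even when the graph is known. Let $I$ and $J$ be large disjoint sets of independent bits, each equal to $1$ with probability $0.1$ when left alone and $0.9$ under intervention. Let two models differ only in how one further variable responds when ones are in the majority in both $I$ and $J$. In total variation, they are exponentially close on $\emptyset$, $I$ and $J$, but can be far apart on $I \cup J$.

\section{Finite Sample Guarantees}
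\label{sec:samples}

We now assume that $n$ independent samples are drawn from each experiment in \mcI.

\subsection{Discrete Models}

Let the variables be discrete. Let $\mathcal{C}$ be the class of causal models on DAGs of maximal degree at most $\Delta$ in which all conditional probabilities of the mechanisms are at least $\gamma > 0$. Assume the same lower bound for the level distribution of each intervened variable, and set $m := \min\{p, 2\Delta^2+1\}$. A model is \textbf{$\eta$-matching} if, in each performed experiment, its probability for every configuration of $m$ variables is within $\eta$ of the empirical frequency.

\begin{corollary}
\label{cor:discrete}
Let $\emptyset \in \mcI$ and $M \in \mathcal{C}$. With probability at least $1 - 2|\mcI|(p/\gamma)^m e^{-2n\eta^2}$, the model $M$ is $\eta$-matching, and every $\eta$-matching model $(g,\tau) \in \mathcal{C}$ satisfies $\rho(g^{(K)}, f^{(K)}) \le 32 p^3 \gamma^{-m} \eta$ for all $K \in \Bool$.
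\end{corollary}

For fixed $\Delta$ and $\gamma$, polynomially many samples per experiment therefore suffice, uniformly over $\mathcal{C}$.

\subsection{Gaussian Models}

For Gaussian models, there is an estimator in closed form that needs no degree bound. Let $\mcI = \{\emptyset, I_1, \dots, I_k\}$ with $k \ge 1$, and let $S_0, S_1, \dots, S_k$ be the corresponding uncentered sample covariance matrices. Choose $L$ with $LL^\T = S_0$. Let $\Pi_j^0$ be the orthogonal projection onto the span of the eigenvectors of $L^\T (S_j^{-1} - P_{I_j}) L$ with eigenvalue above $1/2$, and let $\Pi_j^1 := \Id - \Pi_j^0$. For $c \in \{0,1\}^k$, set $F_c := \Pi_k^{c_k} \cdots \Pi_1^{c_1}$. The code $c(\Gamma)$ of a cell has $j$th entry $1$ if and only if $\Gamma \subset I_j$. For $K \in \Bool$, define
\[
  \hat\Theta^{(K)} := P_K + \sum_{\text{cells } \Gamma \subset \bar K} L^{-\T} F_{c(\Gamma)}^\T F_{c(\Gamma)} L^{-1} .
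\]
As there are at most $p$ cells, this takes polynomial time. We write $\|\cdot\|$ for the spectral norm.

\begin{theorem}
\label{thm:rate}
Let $t > 0$ and $\eta := (\sqrt p + t)/\sqrt n \le 1/2$. For every Gaussian causal model, with probability at least $1 - 2(k+1)e^{-t^2/2}$,
\[
  \max_{K \in \Bool} \big\| \Sigma^{1/2} (\hat\Theta^{(K)} - \Theta^{(K)}) \Sigma^{1/2} \big\| \le 100\, k\, (1 + \|\Sigma\|)\, \eta .
\]
\end{theorem}

Up to a factor of order $k$, this is the bound we would get for the inverse sample covariance if the experiment $K$ had been performed.

\subsection{Confidence Regions}

Our last result shows that the identifiable targets of Section \ref{sec:classes} mark the limit of valid inference even for someone who accepts faithfulness. The argument for its second part is that of \citet{Robins2003}; Theorem \ref{thm:gaussian}(iii) tells exactly where it applies.

\begin{proposition}
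\label{prop:confidence}
Let \mcI{} be conservative, $K \subset [p]$ and $0 < \alpha < 1/2$.
\begin{subprop}
  \item There are confidence regions for $\Theta^{(K)}$ with coverage at least $1-\alpha$ at all Gaussian causal models whose diameter tends to $0$ in probability, as $n \to \infty$, at every Gaussian model at which $K$ is identifiable.
  \item If $K$ is not identifiable at a Gaussian model $M$, there is a $c > 0$ such that the following holds for all $n$. Every region with coverage at least $1-\alpha$ at all \emph{faithful} Gaussian causal models has diameter at least $c$ with probability at least $1 - 2\alpha$ under $M$.
\end{subprop}
\end{proposition}

\section{Conclusion}

We characterized when two causal models, with arbitrary graphs and positive densities, cannot be distinguished by a family of experiments. A conservative family determines the Boolean algebra it generates and, in general, nothing else. A model that fits the performed experiments can be trusted on this algebra whether or not its graph is right. With observational data, the same holds for approximate fits, with a worst-case loss of order $p^2$.

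We do not know whether the loss remains polynomial for conservative families without observational data. Our criteria for identifiability at a given model concern entire interventional distributions, and a single marginal effect may be identifiable when the joint distribution is not. Finally, our proofs use the positivity of the level densities, so they do not cover interventions that fix a variable at one value.

\appendix
\section{Orderings and Kernels}
\label{sec:kernels}

\subsection{Definitions and Notation}

A function is \textbf{free of} $x_v$ if it agrees almost everywhere with a function of the other coordinates. We regard $E_R h$ as a function of all coordinates. Since the $\mu_v$ are probability measures, $E_R E_S = E_{R \cap S}$. For a density $f$, the function $E_R f$ is the marginal density $f(x_R)$. The distance $\rho$ satisfies the triangle inequality, is subadditive under products and quotients, and obeys
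\begin{equation}
  \rho(E_R g, E_R h) \le \rho(g,h) \label{eqn:contraction}
\end{equation}
for positive integrable $g$ and $h$. We abbreviate $R \cup \{v\}$ and $R \setminus \{v\}$ by $R+v$ and $R-v$.

A \textbf{$(\sigma,A)$-kernel} is a product $G = \prod_{v \in A} g_v$ of positive functions such that $g_v$ depends only on the coordinates in $\pre_\sigma(v)+v$ and $\int g_v \, d\mu_v = 1$. For $M = (f,\sigma)$, the function $Q_M[A]$ is a $(\sigma,A)$-kernel.

\begin{lemma}
\label{lem:kernel}
Let $G = \prod_{v \in A} g_v$ be a $(\sigma,A)$-kernel.
\begin{subprop}
  \item For every initial segment $S$ of $\sigma$, $E_S G = \prod_{v \in A \cap S} g_v$. If $G'$ is a $(\sigma,\bar A)$-kernel, then $E_S(GG') = E_S G \cdot E_S G'$.
  \item If $v \notin A$ is the last vertex of a set $R$ in the ordering $\sigma$, then $E_R G = E_{R-v} G$.
  \item For every set $R$, the function $E_R G$ is a $(\sigma,A)$-kernel.
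\end{subprop}
\end{lemma}

\begin{proof}
(i) Integrate out the coordinates outside $S$, starting with the last one. The second claim follows because $GG'$ is a $(\sigma,[p])$-kernel.

(ii) By (i), we have
\begin{equation}
  E_{\pre_\sigma(v)+v}\, G = E_{\pre_\sigma(v)}\, G \quad \text{for all } v \notin A. \label{eqn:linear}
\end{equation}
Apply $E_R$ and use $R \subset \pre_\sigma(v)+v$.

(iii) The function $h := E_R G$ is a positive density. It satisfies (\ref{eqn:linear}) because the operators $E$ commute. In the chain rule $h = \prod_v h(x_v \mid x_{\pre_\sigma(v)})$, all factors with $v \notin A$ are therefore equal to $1$.
\end{proof}

We will use two consequences of (i) for a model $(f,\sigma)$. Under $f^{(I)}$, the conditional density of $X_v$ given its predecessors is $f_v$ if $v \notin I$, and the level density of $v$ otherwise. Moreover, if $R$ is an initial segment of $\sigma$, the marginal $f^{(I)}(x_R)$ is the interventional density for the target $I \cap R$ in the \textbf{restricted model} $(f(x_R), \sigma|_R)$.

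\subsection{Exchanges and Sorting}

For a positive density $f$, set
\[
  \delta(a,b \mid C) := \log E_{C+a+b} f - \log E_{C+a} f - \log E_{C+b} f + \log E_C f .
\]
This function vanishes if and only if $X_a \indep X_b \mid X_C$. Let $\tau'$ arise from $\tau = (C,a,b,\dots)$ by exchanging $a$ and $b$. The exchange multiplies the mechanism of $a$ by $e^{\delta}$ and that of $b$ by $e^{-\delta}$, and it leaves the others unchanged. Hence
\begin{equation}
  \log Q_{(f,\tau')}[A] - \log Q_{(f,\tau)}[A] = \big(\one_A(a) - \one_A(b)\big)\, \delta(a,b \mid C). \label{eqn:exchange}
\end{equation}
In particular, a neutral exchange preserves the kernel of every union of cells.

We \textbf{sort} $\tau$ into $\sigma$ as follows: for $i = p, \dots, 1$, move $a := \sigma(i)$ to the right by exchanges until it is in position $i$. At the start of this stage, the first $i$ positions hold the set $\pre_\sigma(a)+a$ in the order $\tau$. So $a$ is exchanged with exactly those $b$ for which $(a,b)$ is an inversion, and at that moment the two are preceded by $C(a,b)$. Summing (\ref{eqn:exchange}) gives
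\begin{equation}
  \log Q_{(f,\sigma)}[A] - \log Q_{(f,\tau)}[A] = \sum_{\text{inversions } (a,b)} \big(\one_A(a) - \one_A(b)\big)\, \delta\big(a,b \mid C(a,b)\big). \label{eqn:cut}
\end{equation}

\section{Proofs}
\label{sec:proofs}

\subsection{Proofs for Section \ref{sec:model}}

We first show that the dependence of different mechanisms on a variable cannot cancel in a quotient of kernels.

\begin{lemma}
\label{lem:cancellation}
Let $M = (g,\tau)$ be a causal model, and let $A$ and $A'$ be disjoint. If $Q_M[A]/Q_M[A']$ is free of $x_s$, then so is every mechanism $g_t$ with $t \in A \cup A'$.
\end{lemma}

\begin{proof}
Otherwise, let $t$ be the last vertex of $A \cup A'$ in $\tau$ whose mechanism is not free of $x_s$. The mechanisms of the later vertices of $A \cup A'$ are free of $x_s$, and those of the earlier ones are free of $x_t$. Solving the quotient for $g_t$ gives $g_t = uw$ with positive functions $u$ free of $x_s$ and $w$ free of $x_t$. Integration over $x_t$ yields $1 = w \int u \, d\mu_t$. Hence $g_t = u / \int u \, d\mu_t$ is free of $x_s$, a contradiction.
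\end{proof}

\begin{lemma}[Sink lemma]
\label{lem:sink}
Let $M = (g,\tau)$ be a causal model and \mcI{} a conservative family. If $s$ is removable from $[p]$ (Definition \ref{def:removable}), then all exchanges made in moving $s$ to the end of $\tau$ are neutral.
\end{lemma}

\begin{proof}
We translate removability into two statements on kernels, for $I, J \in \mcI$.
\begin{enumerate}[label=(\alph*)]
  \item If $s \in I$, then $g^{(I)}$ is the level density of $s$ times a function free of $x_s$. So $Q_M[\bar I]$ is free of $x_s$.
  \item If $s \notin I \cup J$, the conditional densities of $X_s$ cancel in $g^{(I)}/g^{(J)}$, and the level densities are free of $x_s$. So $Q_M[\bar I]/Q_M[\bar J] = Q_M[J \setminus I]/Q_M[I \setminus J]$ is free of $x_s$.
\end{enumerate}
Let $t$ be the vertex directly after $s$ in $\tau$. If both lie in the same cell, their exchange is neutral. Otherwise, some $J \in \mcI$ separates them.

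\emph{Case 1: $s \in J$, $t \notin J$.} By (a) and Lemma \ref{lem:cancellation} with $A = \bar J$ and $A' = \emptyset$, the mechanism $g_t$ is free of $x_s$.

\emph{Case 2: $t \in J$, $s \notin J$.} Since \mcI{} is conservative, there is an $I \in \mcI$ with $t \notin I$. If $s \in I$, Case 1 applies to $I$. If not, then $s \notin I \cup J$ and $t \in J \setminus I$, and $g_t$ is free of $x_s$ by (b) and Lemma \ref{lem:cancellation}.

In both cases $X_t \indep X_s \mid X_{\pre_\tau(s)}$, so the exchange is neutral. By (\ref{eqn:exchange}), it does not change any $g^{(I)}$ with $I \in \mcI$. Thus $s$ is still removable in the new model, and the argument can be repeated.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equivalence}]
\emph{(i) $\Rightarrow$ (ii):} We use induction on $p$. For $p = 1$, a conservative family contains $\emptyset$, and the claim is clear. Let $p > 1$ and $s := \sigma(p)$. Being last in $M_1$, the vertex $s$ is removable from $[p]$. Removability only refers to the densities $f^{(I)}$, $I \in \mcI$, which the two models share, so Lemma \ref{lem:sink} applies to $M_2$. Hence the first stage of sorting $\tau$ into $\sigma$ consists of neutral exchanges for $f_2$. This proves the independence statements in (ii), under $f_2$, for all inversions involving $s$. It also yields an ordering $\tau'$ that ends in $s$, equals $\tau$ on the other vertices, and satisfies $(f_2,\tau') \simeq_\mcI M_1$.

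Let $R := [p]-s$ and choose $I \in \mcI$ with $s \notin I$. Since $s$ is last in both $\sigma$ and $\tau'$,
\[
  f_1(x_s \mid x_R) = f^{(I)}(x_s \mid x_R) = f_2(x_s \mid x_R).
\]
The restrictions of $M_1$ and $(f_2,\tau')$ to $R$ are equivalent for the conservative family $\{I \cap R \mid I \in \mcI\}$. By induction, $f_1(x_R) = f_2(x_R)$, and so $f_1 = f_2$. The induction hypothesis also covers the inversions within $R$, because their common pasts do not contain $s$.

\emph{(ii) $\Rightarrow$ (iii):} By (ii), every exchange made in sorting $\tau$ into $\sigma$ is neutral.

\emph{(iii) $\Rightarrow$ (iv):} This follows from (\ref{eqn:exchange}).

\emph{(iv) $\Rightarrow$ (i):} For $I \in \mcI$, the kernel of $\bar I$ is the product of the kernels of the cells it contains.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:closure}]
Let $I_0 := \bigcap_{I \in \mcI} I$. This set is empty or a cell.

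\emph{``$\Leftarrow$'':} Let $M_1 \simeq_\mcI M_2$. Replace the mechanisms of all vertices in $I_0$ by the constant $1$. This gives causal models $M_i'$ with $Q_{M_i'}[A] = Q_{M_i}[A \setminus I_0]$ for all $A$. They are equivalent for the family $\mcI \cup \{I \setminus I_0 \mid I \in \mcI\}$, which is conservative and has the same cells as \mcI. By Theorem \ref{thm:equivalence}(iv), $M_1'$ and $M_2'$ agree on every $K \in \Bool$. If $K \supset I_0$, then $Q_{M_i'}[\bar K] = Q_{M_i}[\bar K]$, so $M_1$ and $M_2$ agree on $K$ as well.

\emph{``$\Rightarrow$'':} If $K \notin \Bool$, then $K$ separates two vertices $a, b$ of one cell. Take a positive density $f$ under which $X_a$ and $X_b$ are dependent. By (\ref{eqn:exchange}), the orderings $(a,b,\dots)$ and $(b,a,\dots)$ give \mcI-equivalent models that disagree on $K$. If there is a $v \in I_0 \setminus K$, two product densities that differ only in the marginal of $X_v$ give such models.

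The last claim is the case $\mcI = \{I,J\}$.
\end{proof}

\subsection{Proofs for Section \ref{sec:classes}}

\begin{proof}[Proof of Proposition \ref{prop:ancestral}]
(i) If $\tau$ fits, removability follows from the remark after Lemma \ref{lem:kernel}. Conversely, let $g_v$ be the common conditional density in Definition \ref{def:removable}(b) for $R = \pre_\tau(v)+v$; it exists because \mcI{} is conservative. For $v \in I$, condition (a) says that the conditional density of $X_v$ under $f^{(I)}$ is its marginal, which is its level density. By the chain rule along $\tau$, the causal model $(\prod_v g_v, \tau)$ generates all $f^{(I)}$, $I \in \mcI$. Its observational density is $f$ by Theorem \ref{thm:equivalence}, so $\tau$ fits.

(ii) Let $S$ and $T$ be initial segments of fitting orderings $\sigma$ and $\tau$. By Theorem \ref{thm:equivalence}(ii), sorting $\tau$ into $\sigma$ uses only neutral exchanges, so all intermediate orderings fit. One of them lists $S$ in the order $\tau$, followed by $\bar S$ in the order $\sigma$. It has both $S \cap T$ and $S$ as initial segments.

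(iii) If $R-v$ is \mcI-ancestral, the construction in (ii) with $S = R$ and $T = R-v$ gives a fitting ordering in which the predecessors of $v$ are $R-v$. So $v$ is removable by (i). Conversely, let $v$ be removable from $R$, and let $\tau$ be a fitting ordering with initial segment $R$. Apply Lemma \ref{lem:sink} to the restriction of $(f,\tau)$ to $R$. It shows that $v$ can be moved to the end of $R$ by exchanges that are neutral for the restriction, and hence for $f$ and \mcI. The resulting ordering fits and has the initial segment $R-v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:identifiable}]
Let $a$ and $b$ be adjacent. By (\ref{eqn:exchange}), the two fitting orderings that witness this edge disagree on every target separating $a$ and $b$. Such a target is not identifiable, and in particular does not belong to \mcI. This proves the first claim and the necessity in the second.

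Now let $K$ be a union of components. By Theorem \ref{thm:equivalence}(iii), any two models in the class of $M$ are connected by exchanges that pass through fitting orderings only. In each exchange, either $K$ does not separate the two vertices, or they are non-adjacent and hence $\delta = 0$. By (\ref{eqn:exchange}), the kernel of $\bar K$ never changes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gaussian}]
(i) Set $P := P_A + P_{A'}$ and $Y := W (W^\T P W)^+ W^\T$. Since $W$ is invertible, the defining property of the Moore--Penrose inverse gives $PYP = P$. The submatrix of $Y$ on $A \cup A'$ is therefore the inverse of the corresponding submatrix of $P$. Hence $P_A Y P_{A'} = \frac12 P_{A \cap A'}$. Multiply by $W^\T$ on the left and by $W$ on the right.

(ii) For any ordering $\tau$, the model $(f,\tau)$ is Gaussian. Its matrix $W_\tau$ is lower triangular with respect to $\tau$ and satisfies $W_\tau^\T W_\tau = \Sigma^{-1}$. Write $\Theta_\tau[A] := W_\tau^\T P_A W_\tau$. The ordering fits if and only if $\Theta_\tau[\bar I] = \Theta[\bar I]$ for all $I \in \mcI$. The matrix
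\begin{equation}
  \Sigma\, \Theta_\tau[A] = W_\tau^{-1} P_A W_\tau \label{eqn:idempotent}
\end{equation}
is lower triangular with respect to $\tau$ and has the same diagonal as $P_A$. So every fitting ordering is a topological ordering of $H$, and $H$ is acyclic.

Conversely, let $\tau$ be a topological ordering of $H$, and let $I \in \mcI$. Consider
\[
  W_\tau \big(\Sigma\, \Theta[\bar I]\big) W_\tau^{-1} = W_\tau^{-\T}\, \Theta[\bar I]\, W_\tau^{-1}.
\]
The left side is lower triangular with the same diagonal as $P_{\bar I}$, and the right side is symmetric. Both are therefore equal to $P_{\bar I}$, which means $\Theta_\tau[\bar I] = \Theta[\bar I]$.

(iii) Equip the linear span of $X_1, \dots, X_p$ with the covariance under $f$ as inner product. The entries of $W_\tau X$ form an orthonormal basis; let $\mathcal{L}_\tau(A)$ be the span of those indexed by $A$. By (\ref{eqn:idempotent}), the entries of $\Sigma\,\Theta_\tau[A] X$ are the orthogonal projections of the $X_v$ onto $\mathcal{L}_\tau(A)$. Thus $\Theta_\tau[A]$ and $\mathcal{L}_\tau(A)$ determine each other, and $K$ is identifiable if and only if $\mathcal{L}_\tau(\bar K)$ is the same for all fitting $\tau$.

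Suppose this is the case. The orthogonal complement $\mathcal{L}_\tau(K)$ is then independent of $\tau$ too. For each $v$, point (ii) provides a fitting ordering in which the predecessors of $v$ are its proper ancestors in $H$. For this ordering, $Z_v$ is a multiple of $(W_\tau X)_v$. So $Z_v$ lies in $\mathcal{L}_\tau(K)$ if $v \in K$ and in $\mathcal{L}_\tau(\bar K)$ otherwise, and the two groups are uncorrelated.

Conversely, suppose the two groups are uncorrelated, and let $\tau$ fit. An initial segment $S$ of $\tau$ contains all its ancestors in $H$, so $X_S$ and $Z_S$ have the same span. Hence $(W_\tau X)_v$ is a multiple of the residual of $Z_v$ on $Z_{\pre_\tau(v)}$. For $v \notin K$, this residual lies in the span of $Z_{\bar K}$. By a comparison of dimensions, $\mathcal{L}_\tau(\bar K)$ equals that span, which does not depend on $\tau$.
\end{proof}

\subsection{Proofs for Section \ref{sec:greedy}}

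The following lemma is the key to both theorems of Section \ref{sec:greedy}. It bounds each term of (\ref{eqn:cut}) directly, without induction.

\begin{lemma}
\label{lem:grid}
Let $M = (f,\sigma)$ be a causal model and $\tau$ an ordering. Assume that for each $I \in \mcI$ and each $A \in \{I, \bar I\}$, there is a $(\tau,A)$-kernel $G_A$ with $\rho(Q_M[A], G_A) \le \eta$. Let $g$ be a density with $\rho(f,g) \le \varepsilon$. Then
\[
  \rho\big(Q_M[\bar K],\, Q_{(g,\tau)}[\bar K]\big) \le 3p^2\eta + 2p\varepsilon \quad \text{for all } K \in \Bool.
\]
\end{lemma}

\begin{proof}
Let $(a,b)$ be an inversion separated by some $I \in \mcI$. Choose $A \in \{I,\bar I\}$ with $a \in A$ and $b \notin A$. Let $S$ be an initial segment of $\sigma$, and $T$ one of $\tau$. Lemma \ref{lem:kernel}(i) for $\sigma$ gives $E_S f = E_S Q_M[A] \cdot E_S Q_M[\bar A]$. By (\ref{eqn:contraction}),
\[
  \rho(E_S f,\ E_S G_A \cdot E_S G_{\bar A}) \le 2\eta .
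\]
By Lemma \ref{lem:kernel}(iii), $E_S G_A$ and $E_S G_{\bar A}$ are a $(\tau,A)$-kernel and a $(\tau,\bar A)$-kernel. We apply $E_T$ and use Lemma \ref{lem:kernel}(i) again, now for $\tau$:
\[
  \rho(E_{S \cap T} f,\ E_{S \cap T} G_A \cdot E_{S \cap T} G_{\bar A}) \le 2\eta .
\]
Replacing $G_{\bar A}$ by $Q_M[\bar A]$ costs another $\eta$. So for every set of the form $R = S \cap T$,
\begin{equation}
  \big| \log E_R f - \log E_R G_A - \log E_R Q_M[\bar A] \big| \le 3\eta . \label{eqn:grid}
\end{equation}

Let $C := C(a,b)$. The choices $S \in \{\pre_\sigma(a), \pre_\sigma(a)+a\}$ and $T \in \{\pre_\tau(b), \pre_\tau(b)+b\}$ give the four sets $R = C$, $C+a$, $C+b$, $C+a+b$. The vertex $b \notin A$ is the last one of $C+a+b$ in $\tau$, and $a \notin \bar A$ is its last one in $\sigma$. By Lemma \ref{lem:kernel}(ii),
\begin{align*}
  E_{C+a+b}\, G_A &= E_{C+a}\, G_A, & E_{C+b}\, G_A &= E_C\, G_A, \\
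  E_{C+a+b}\, Q_M[\bar A] &= E_{C+b}\, Q_M[\bar A], & E_{C+a}\, Q_M[\bar A] &= E_C\, Q_M[\bar A].
\end{align*}
When we insert (\ref{eqn:grid}) into the alternating sum defining $\delta(a,b \mid C)$, all kernel terms therefore cancel. This leaves $|\delta(a,b \mid C)| \le 12\eta$.

A set $K \in \Bool$ separates at most $p^2/4$ pairs, and each of them is separated by a target in \mcI. By (\ref{eqn:cut}), $\rho(Q_M[\bar K], Q_{(f,\tau)}[\bar K]) \le 3p^2\eta$. Finally, each mechanism is a quotient of two marginals, so corresponding mechanisms of $(f,\tau)$ and $(g,\tau)$ have distance at most $2\varepsilon$ by (\ref{eqn:contraction}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stability}]
(i) Let $M_1 = (f_1,\sigma)$ and $M_2 = (f_2,\tau)$. For $I \in \mcI$, the kernels of $\bar I$ have distance at most $\varepsilon$. Since $\emptyset \in \mcI$ and $Q_{M_i}[I] = f_i / Q_{M_i}[\bar I]$, the kernels of $I$ have distance at most $2\varepsilon$. Lemma \ref{lem:grid} with $G_A = Q_{M_2}[A]$, $g = f_2$ and $\eta = 2\varepsilon$ gives the bound $6p^2\varepsilon + 2p\varepsilon \le 8p^2\varepsilon$.

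(ii) Let $p = 8m$. Split the vertices into two sequences $U = (u_1,\dots,u_{4m})$ and $K = (w_1,\dots,w_{4m})$. We assign codes $c(v) \in \{0,1\}^3$ such that $U$ runs $m$ times through the four codes of even weight, and $K$ runs $m$ times through the four codes of odd weight. Let $I_j := \{v \mid c_j(v) = 1\}$. The cells are the sets of vertices with equal code, so $K \in \Bool$.

The variables take the values $\pm 1$, and $\mu$ is uniform. Define
\[
  \xi_{u_i} := x_{u_i} \cdot \one\{x_{u_1} = \dots = x_{u_{i-1}} = 1\},
\]
and define $\xi_{w_i}$ in the same way along $K$. For an even code $c$ and an odd code $c'$, let $\omega(c,c') := 1$ if they differ in one position, and $\omega(c,c') := -1$ if they differ in all three. For small $\theta > 0$,
\[
  f := 1 + \theta \sum_{u \in U,\, w \in K} \omega\big(c(u),c(w)\big)\, \xi_u \xi_w
\]
is a positive density. We compare the orderings $\sigma := (K,U)$ and $\tau := (U,K)$; the two models agree on $\emptyset$.

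Each $\xi_v$ integrates to zero over $x_v$ and does not depend on later vertices of its sequence. In $(f,\sigma)$, the vertices of $K$ hence have the mechanism $1$, and the logarithm of the mechanism of $u \in U$ is $\theta \sum_w \omega(c(u),c(w))\, \xi_u \xi_w + O(\theta^2)$. In $(f,\tau)$, the roles of $U$ and $K$ are reversed. Let $N_c$ be the sum of the $\xi_v$ with $c(v) = c$. For a union of cells $A$, viewed as a set of codes, we obtain
\begin{equation}
  \log \frac{Q_{(f,\sigma)}[A]}{Q_{(f,\tau)}[A]} = \theta \sum_{c \text{ even}} \; \sum_{c' \text{ odd}} \big(\one_A(c) - \one_A(c')\big)\, \omega(c,c')\, N_c N_{c'} + O(\theta^2) \label{eqn:example}
\end{equation}
as $\theta \to 0$ with $m$ fixed.

Take $A = \bar I_j$. Each row and each column of the $4 \times 4$ coefficient matrix in (\ref{eqn:example}) has two nonzero entries. One belongs to codes that differ only in position $j$, the other to codes that differ everywhere, and their values are $1$ and $-1$ in some order. As row and column sums vanish, we may replace $N_c$ by $N_c - r$ and $N_{c'}$ by $N_{c'} - r'$ for any $r, r'$. Let $r$ be the number of complete rounds of $U$ before the first coordinate equal to $-1$, with $r = m$ if there is none, and define $r'$ likewise for $K$. Then $|N_c - r| \le 1$ and $|N_{c'} - r'| \le 1$. The two models therefore have distance at most $8\theta + O(\theta^2)$ on $I_j$.

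Now take $A = \bar K = U$ and $x = (1,\dots,1)$. All $N_c$ equal $m$, and the values of $\omega$ sum to $8$. The distance on $K$ is therefore at least $8m^2\theta - O(\theta^2)$. With $\theta := \varepsilon/8.1$ and $m^2 = p^2/64$, the claim follows for small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:greedy}]
Let $M = (f,\sigma)$, and let $A$ range over the targets in \mcI{} and their complements. By construction, $\rho(\hat Q[A], Q_M[A]) \le 2\varepsilon$. Let $R$ be any nonempty set and $v$ its last vertex in $\sigma$. If $v \notin A$, then $E_R Q_M[A] = E_{R-v} Q_M[A]$ by Lemma \ref{lem:kernel}(ii). Hence $s(v,R) \le 4\varepsilon$ by (\ref{eqn:contraction}), and every vertex selected by the algorithm has score at most $4\varepsilon$.

Let $\tau$ be the returned ordering and fix $A$. We have the telescoping product
\[
  \hat Q[A] = E_\emptyset \hat Q[A] \cdot \prod_{v \in [p]} h_v, \qquad h_v := \frac{E_{\pre_\tau(v)+v}\, \hat Q[A]}{E_{\pre_\tau(v)}\, \hat Q[A]} .
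\]
The function $G_A := \prod_{v \in A} h_v$ is a $(\tau,A)$-kernel. For $v \notin A$, the bound on the scores gives $|\log h_v| \le 4\varepsilon$. Furthermore, $|\log E_\emptyset \hat Q[A]| \le 2\varepsilon$ because $E_\emptyset Q_M[A] = 1$. For $A \ne \emptyset$ it follows that
\[
  \rho(Q_M[A], G_A) \le 2\varepsilon + 2\varepsilon + 4(p-1)\varepsilon = 4p\varepsilon,
\]
and for $A = \emptyset$ both functions equal $1$. Lemma \ref{lem:grid} with $\eta = 4p\varepsilon$ and $g = \hat f^{(\emptyset)}$ gives the bound $12p^3\varepsilon + 2p\varepsilon \le 14p^3\varepsilon$.
\end{proof}

\subsection{Proofs for Section \ref{sec:samples}}

\begin{proof}[Proof of Corollary \ref{cor:discrete}]
Each variable takes at most $1/\gamma$ values, so there are at most $(p/\gamma)^m$ configurations of $m$ variables. By Hoeffding's inequality and a union bound, $M$ is $\eta$-matching with the stated probability. Assume this, let $(g,\tau) \in \mathcal{C}$ be $\eta$-matching, and fix $I \in \mcI$. By the chain rule along a topological ordering, each configuration of $m$ variables has probability at least $\gamma^m$ under both $f^{(I)}$ and $g^{(I)}$. The logarithms of these two probabilities thus differ by at most $2\eta\gamma^{-m}$.

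We pass from marginals to the joint density through Markov blankets, in the spirit of \citet{Abbeel2006}. The Markov blanket of a vertex $v$ has at most $\Delta^2$ elements in either model. Choose a set $U$ of size $m$ containing $v$ and both blankets. If $x$ and $x'$ differ only at $v$, then $f^{(I)}(x)/f^{(I)}(x') = f^{(I)}(x_U)/f^{(I)}(x'_U)$, and likewise for $g^{(I)}$. Changing one coordinate hence changes $\log(f^{(I)}/g^{(I)})$ by at most $4\eta\gamma^{-m}$. This function has a nonnegative maximum and a nonpositive minimum, so $\rho(f^{(I)}, g^{(I)}) \le 4p\eta\gamma^{-m}$. Now apply Theorem \ref{thm:stability}(i).
\end{proof}

The remaining proofs use the following bound \citep[Theorem II.13]{Davidson2001}. If $S$ is the uncentered sample covariance matrix of $n$ independent $\mathcal{N}(0,\Lambda)$ vectors in $\mathbb{R}^p$ and $\eta = (\sqrt p + t)/\sqrt n < 1$, then with probability at least $1 - 2e^{-t^2/2}$,
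\begin{equation}
  (1-\eta)^2 \Lambda \preceq S \preceq (1+\eta)^2 \Lambda . \label{eqn:wishart}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Assume that (\ref{eqn:wishart}) holds in all $k+1$ experiments, and set $\kappa := 1 + \|\Sigma\|$. The matrix $O := W\Sigma^{1/2}$ is orthogonal. So the matrices
\[
  \Pi[A] := \Sigma^{1/2}\, \Theta[A]\, \Sigma^{1/2} = O^\T P_A O
\]
are orthogonal projections with $\Pi[A]\,\Pi[A'] = \Pi[A \cap A']$. The estimator does not change when $L$ is multiplied on the right by an orthogonal matrix. We may therefore take $L = \Sigma^{1/2} N$ with $N := (\Sigma^{-1/2} S_0 \Sigma^{-1/2})^{1/2}$. Then $\|N - \Id\| \le \eta$ and $\|N^{-1} - \Id\| \le 2\eta$.

Since $\eta \le 1/2$, inverting (\ref{eqn:wishart}) gives $\pm(S_j^{-1} - \Theta^{(I_j)}) \preceq 6\eta\, \Theta^{(I_j)}$. Moreover, $\|\Sigma^{1/2} \Theta^{(I_j)} \Sigma^{1/2}\| \le \kappa$. Hence
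\[
  \big\| L^\T (S_j^{-1} - P_{I_j}) L - \Pi[\bar I_j] \big\| \le (1+\eta)^2\, 6\eta\kappa + 2\eta + \eta^2 \le 16\kappa\eta .
\]
By Weyl's inequality, rounding the eigenvalues to $0$ or $1$ moves the matrix by at most the same amount. Thus $\Pi_j^0$ and $\Pi_j^1$ are within $32\kappa\eta$ of $\Pi[\bar I_j]$ and $\Pi[I_j]$, respectively.

Consider the linear map $\hat V : y \mapsto (F_c y)_{c \in \{0,1\}^k}$. It is a composition of $k$ isometries, the $j$th of which replaces each block $z$ by $(\Pi_j^0 z, \Pi_j^1 z)$. Define $V$ in the same way from $\Pi[\bar I_j]$ and $\Pi[I_j]$. Corresponding isometries differ by at most $32\sqrt2\,\kappa\eta$, so $\|\hat V - V\| \le 32\sqrt2\, k\kappa\eta$.

For $K \in \Bool$, let $J$ be the coordinate projection onto the blocks $c(\Gamma)$ with $\Gamma \subset \bar K$. The block $c(\Gamma)$ of $V$ is $\Pi[\Gamma]$, so $V^\T J V = \Pi[\bar K]$. The matrix to be bounded is therefore
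\[
  N^{-1} \hat V^\T J \hat V N^{-1} - V^\T J V .
\]
Its norm is at most $4\eta + 4\eta^2 + 2\|\hat V - V\| \le 6\eta + 91 k\kappa\eta \le 100 k\kappa\eta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:confidence}]
(i) Choose $t$ with $2|\mcI| e^{-t^2/2} = \alpha$. Accept a Gaussian causal model if (\ref{eqn:wishart}) holds in each experiment, with the covariance matrix of that model as $\Lambda$; accept all models if $\eta \ge 1$. Let the region consist of the matrices $\Theta^{(K)}$ of the accepted models. Its coverage is at least $1-\alpha$.

Let $M$ be the true model. Almost surely, the sample covariance matrices converge. The interventional covariance matrices, for $I \in \mcI$, of any sequence of accepted models then converge to those of $M$. Pass to a subsequence with a common topological ordering. The parameters of a vertex $v$ are obtained by regressing $X_v$ on its predecessors in an experiment with $v \notin I$, so they converge as well, with positive limiting variances. The limit model is \mcI-equivalent to $M$. If $K$ is identifiable at $M$, it has the same $\Theta^{(K)}$ as $M$. The diameter of the region hence tends to $0$.

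(ii) There are models $M', M'' \simeq_\mcI M$ whose matrices $\Theta^{(K)}$ have a positive distance, say $2c$. Both are Gaussian by Theorem \ref{thm:equivalence}. For any DAG, the unfaithful parameters form a Lebesgue null set \citep{Spirtes2000}, so there are faithful models $M'_i \to M'$ and $M''_i \to M''$. For fixed $n$, the laws of the data under $M_i'$ and $M_i''$ converge in total variation to the law under $M$. With probability at least $1 - 2\alpha - o(1)$ under $M$, the region therefore contains the matrices $\Theta^{(K)}$ of both $M'_i$ and $M''_i$. Their distance exceeds $c$ for large $i$. Letting $i \to \infty$ proves the claim.
\end{proof}

\end{document}
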